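\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\tpi}{\widetilde\pi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eLM}{\varepsilon_{\rm LM}}

\title{The Price of Exact Feasibility in Offline Constrained RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much utility an offline learner must give up to satisfy welfare constraints that it observes only through pairwise preferences. For linear Bradley--Terry oracles and KL regularization, Latham and Moharrami handle one constraint by tightening it with a uniform confidence radius, which costs a factor $\sqrt d$ in dimension $d$. We give a convex dual method for any number of constraints whose margin is a multiple of the standard error of the returned policy, plus a second-order penalty. Once no comparison has large leverage, its output is exactly feasible with high probability, and its objective gap has no dimension factor beyond the coverage of the comparator policy. Lower bounds show that both terms of the guarantee are necessary. For one constraint we also identify the leading constant. With $N$ comparisons, the best gap attainable at confidence $1-\delta$ is asymptotic, as $N\to\infty$ and then $\delta\to0$, to $\sqrt{8\log(1/\delta)}$ times the Lagrange multiplier times the standard error of the constraint at the optimal policy.
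\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\caption{Guarantees under exact feasibility, with the reward bound and confidence level fixed and $\log m$ suppressed. Here $s$ is the least eigenvalue of the comparison covariance and $R$ bounds the multiplier. Our $N^{-1}$ term is also at most $(1+R)\sqrt{d/(Ns)}$, so the total is never of larger order than before.}
\label{tab:comparison}
\small
\begin{tabular}{@{}llll@{}}
\toprule
& \textbf{Latham--Moharrami \cite{LM}} & \textbf{This paper} & \textbf{Lower bound}\\
\midrule
$N^{-1/2}$ term & $R\sqrt{d/(Ns)}$ & $R\sqrt{1/(Ns)}$ & Theorem~\ref{thm:local}\\
$N^{-1}$ term & $d/(\eta Ns)$ & $(1+R)^2/(\eta Ns)$ & Theorem~\ref{thm:cube}\\
Margin set by & worst response & returned policy & \\
Constraints in the solver & one & any number $m$ & \\
\bottomrule
\end{tabular}
\end{table}

\emph{Reinforcement Learning from Human Feedback} (RLHF) fits a reward to pairwise comparisons and optimizes it near a reference policy \cite{christiano,ouyang}. When several groups supply the comparisons, it is natural to serve one group while promising each of the others a minimum expected reward. This leads to the problem
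\[
\max_\pi\ \E_\pi[r_0^*]-\eta\,\E_{x\sim d_0}D_{\rm KL}\big(\pi(\cdot\mid x)\|\pi_0(\cdot\mid x)\big)
\quad\text{s.t.}\quad \E_\pi[r_k^*]\ge b_k,\quad k=1,\dots,m,
\]
in which all $m+1$ rewards must be learned from a fixed dataset.

Latham and Moharrami \cite{LM} gave finite-sample guarantees for this problem with $m=1$. Let $\eLM$ bound the reward estimation error uniformly over responses. Their Theorem~2 gives violation about $\eLM$ and an objective gap of order $\min\{\eLM,\eLM^2/\eta\}+R\eLM$. Their Theorem~3 removes the violation by raising the threshold by $\eLM$. This margin protects every policy at once. It is therefore about $\sqrt d$ times wider than a confidence interval for one fixed policy. The obstacle to using the narrower interval is that the learned policy is selected with the same labels that are used to certify it.

We show that KL regularization makes this selection effect second order, and we prove three results. First, Theorem~\ref{thm:main} gives exact feasibility and an oracle inequality with single-policy margins, for any $m$ and without sample splitting. The dual solver converges geometrically. Corollary~\ref{cor:gap} derives the improvements of both theorems of \cite{LM}. Second, Theorem~\ref{thm:local} shows, instance by instance, that every safe learner pays for such margins. For $m=1$ the upper and lower constants agree in the high-confidence limit. Third, Theorem~\ref{thm:cube} shows that the second-order term is necessary in the worst case, including its quadratic growth in the multiplier. Table~\ref{tab:comparison} summarizes the rates.

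\section{Related Work}
Three lines of work bear on these results.

\textbf{RLHF:}
Offline guarantees for linear Bradley--Terry rewards go back to Zhu et al.\ \cite{zhu}, and to Xiong et al.\ \cite{xiong} under KL regularization. Without constraints, regularization yields $1/N$ rates \cite{zhao25}. Zhao et al.\ \cite{zhao26} obtain such a rate under single-policy coverage, with a bound proportional to a coverage coefficient times a log covering number. Ji et al.\ \cite{ji} remove the second factor for tabular bandits, and Liu \cite{liu} treats tabular MDPs. When the constraints are slack, Theorem~\ref{thm:main} removes that factor for linear preference models that satisfy our leverage condition.

\textbf{Constrained RL and Alignment:}
Lagrangian methods for safe alignment appear in \cite{dai,wachi,huang}, and \cite{li,lulin} prove last-iterate convergence of dual and primal-dual methods. Chittepu et al.\ \cite{chittepu} certify safety with a held-out test. The minimax cost of strict feasibility is known for tabular \cite{vaswani} and factored \cite{lu} constrained MDPs with a generative model. Those results tighten constraints uniformly and are worst-case. Our model is taken from \cite{LM}, the closest work. That paper proves no lower bound, and it leaves open iteration bounds for several constraints and a policy certificate for general divergences.

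\textbf{Statistical Calibration:}
Standard-error margins are known to give asymptotically calibrated feasibility in stochastic programming; see Xue et al.\ \cite{xue}, and Lam and Qian \cite{lam} for a validation approach. We contribute a finite-sample guarantee with an explicit remainder, requiring neither a unique multiplier nor curvature of the dual. The idea that a robust value is the best a safe procedure can attain appears, in a large-deviation setting, in \cite{vanparys}. Our proofs use the self-concordance of the logistic loss \cite{bach} and Catoni's idea of a distribution-dependent PAC-Bayes prior \cite{catoni}. Fixed-direction bounds for the logistic MLE under a leverage condition are due to Jun et al.\ \cite{jun}. Our penalty, a variance divided by the temperature, is a pessimistic counterpart of the bonus in K-learning \cite{odonoghue}.

\section{Formulation}
Prompts and responses range over finite sets $\mathcal X$ and $\mathcal A$. The prompt distribution $d_0$ has full support, and $\Pi$ is the set of all policies. As in \cite{LM}, $d_0$ and $\pi_0$ are known and expectations can be evaluated exactly. Write $\E_\pi$ for expectation under $d_0(x)\pi(a\mid x)$, and put
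\[
K(\pi\|q)=\E_xD_{\rm KL}\big(\pi(\cdot\mid x)\|q(\cdot\mid x)\big),\quad
J(\pi)=\E_\pi r_0^*-\eta K(\pi\|\pi_0),\quad
w_k(\pi)=\E_\pi r_k^*-b_k,
\]
where $\eta>0$. A policy is \emph{feasible} if $w_k(\pi)\ge0$ for all $k\in[m]=\{1,\dots,m\}$. When feasible policies exist, $\pi^*$ is the best one and $J^*=J(\pi^*)$.

\begin{assumption}[Reference support]\label{as:support}
$\pi_0(a\mid x)>0$ for all $(x,a)$.
\end{assumption}

The data are $N$ comparisons $(x_i,a_i,a_i')$, each labeled by oracles $0,\dots,m$. We call the unlabeled comparisons the \emph{design} and condition on it, so it may come from any distribution.

\begin{assumption}[Linear preferences]\label{as:linear}
$r_k^*=\ip{\theta_k^*}{\phi}$ for a known map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$. For each $k$, the labels $y_{i,k}\sim\operatorname{Ber}(\sigma(\ip{\theta_k^*}{\Delta_i}))$ are independent over $i$, where $\Delta_i=\phi(x_i,a_i)-\phi(x_i,a_i')$ and $\sigma$ is the logistic function.
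\end{assumption}

The upper bounds allow any dependence between oracles. The Fisher information of oracle $k$ is
\[
H_k=\sum_{i=1}^N\sigma'(\ip{\theta_k^*}{\Delta_i})\Delta_i\Delta_i^\top .
\]
Fix $\delta\in(0,1)$ and $\epsilon\in(0,1/4]$, and set $L=\log(15(m+1)/\delta)>3$. The choice $\epsilon=1/4$ suffices except when we compute leading constants.

\begin{assumption}[Small leverage]\label{as:lev}
Every $H_k$ is positive definite, and $h=\max_{i,k}\|\Delta_i\|_{H_k^{-1}}$ satisfies $h\sqrt{d+L}\le\epsilon/64$.
\end{assumption}

Let $\psi(\pi)=\E_\pi\phi$ and $\bar\phi(x)=\sum_a\pi_0(a\mid x)\phi(x,a)$. Our bounds involve
\[
s_k(\pi)=\|\psi(\pi)\|_{H_k^{-1}},\qquad
v(x,a)=\max_{0\le k\le m}\|\phi(x,a)-\bar\phi(x)\|_{H_k^{-1}}^2,\qquad
\chi=\max_{j,k\in[m]}\max_{f\ne0}\frac{\|f\|_{H_j^{-1}}}{\|f\|_{H_k^{-1}}}.
\]
Here $s_k(\pi)$ is the standard error of constraint $k$ at $\pi$, of order $N^{-1/2}$, and $v$ is a pointwise variance, of order $N^{-1}$. With one constraint, $\chi=1$.

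\paragraph{Scope of assumptions.}
By the \emph{reference setting} we mean that of \cite{LM}: $\|\phi\|\le1$, $\|\theta_k^*\|\le B$, comparisons are drawn i.i.d.\ from $d_0(x)\pi_0(a\mid x)\pi_0(a'\mid x)$, and $s=\lambda_{\min}(\E\Delta\Delta^\top)>0$. There $\gamma_B\le\sigma'(\ip{\theta_k^*}{\Delta_i})\le1/4$ with $\gamma_B=1/(4\cosh^2B)$, so $\chi\le\cosh B$. Put $\bar v=1/(\gamma_BNs)$. If $N\ge32s^{-1}\log(3d/\delta)$, then $\sum_i\Delta_i\Delta_i^\top\succeq(Ns/2)I$ with probability at least $1-\delta/3$ \cite[Lemma~3]{LM}. On that event,
\begin{equation}\label{eq:ref}
s_k(\pi)^2\le2\bar v,\qquad v\le8\bar v,\qquad h^2\le8\bar v .
\end{equation}
So Assumption~\ref{as:lev} with $\epsilon=1/4$ holds once $N\gtrsim(d+L)/(\gamma_Bs)$. The rate in \cite{LM} is $\eLM\asymp\sqrt{(d+L)\bar v/\gamma_B}$. Since $\gamma_BB^2\le1$, that rate needs at least this order of samples to fall below the trivial bound $2B$. Section~\ref{sec:small} treats designs that violate Assumption~\ref{as:lev}. Coverage itself still depends on dimension, since $s\le2/d$; we remove the additional factor $d$.

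\section{Analysis}
We first bound the estimation error in a fixed direction and on average over directions. We then construct a label-independent policy at which to apply these bounds, and transfer them to all other policies. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Reward Estimation}
Let $\widehat\theta_k$ be the unconstrained maximum-likelihood estimator for oracle $k$, and let $\widehat H_k$ be the Fisher information at $\widehat\theta_k$. Write $\widehat r_k=\ip{\widehat\theta_k}{\phi}$ and $e_k=\widehat r_k-r_k^*$.

\begin{lemma}\label{lem:mle}
Fix $k$, a unit vector $f_0$, and a finitely supported distribution $\mu$ on unit vectors, none depending on the labels. Under Assumptions~\ref{as:linear} and~\ref{as:lev}, with probability at least $1-15e^{-L}$, the estimator exists and $W_k=H_k^{1/2}(\widehat\theta_k-\theta_k^*)$ satisfies:
\begin{enumerate}
\item[(i)] $\|W_k\|\le8\sqrt{d+L}$ and $e^{-\epsilon/8}H_k\preceq\widehat H_k\preceq e^{\epsilon/8}H_k$;
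\item[(ii)] $|\ip{f_0}{W_k}|\le(1+\epsilon)\sqrt{2L}$;
\item[(iii)] $\E_{f\sim\mu}\exp\big(\ip f{W_k}^2/(2L)\big)\le8$.
\end{enumerate}
\end{lemma}

Part (ii) is a bound of the type proved in \cite{jun}, here with nearly the Gaussian constant. Part (iii) takes the place of a union bound over responses.

\subsection{Dual Problem Analysis}
Fix a multiplier budget $\Lambda\ge1$ and a solver tolerance $\xi>0$. With $\omega=\epsilon/(12\chi)\le1/48$, define
\begin{equation}\label{eq:penalty}
n_k(\pi)=\sqrt{2L}\,s_k(\pi),\qquad
p=\frac8\omega\min\Big\{\frac{\Lambda Lv}{\omega\eta},\ \sqrt{(d+L)v}\Big\},\qquad
P(\pi)=\xi+\E_\pi p .
\end{equation}
Thus $n_k$ is a first-order margin and $P$ is a second-order penalty. Consider the population quantities
\[
g_k=w_k-(2+5\epsilon)n_k-2P,\qquad F=J-4\Lambda P-\Lambda\max_{k\in[m]}[-g_k]_+ .
\]
The dual variables of $F$ are bounded by construction, so a saddle point exists even if no policy is feasible.

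\begin{lemma}\label{lem:anchor}
There are a full-support policy $q$ and a vector $\lambda\in\mathbb R_+^m$ with $\|\lambda\|_1\le\Lambda$, neither depending on the labels, such that for all $\pi\in\Pi$,
\begin{equation}\label{eq:saddle}
F(q)\ge J(\pi)-4\Lambda P(\pi)+\sum_{k=1}^m\lambda_kg_k(\pi)+\eta K(\pi\|q).
\end{equation}
\end{lemma}

We call $q$ the \emph{anchor}. It appears only in the analysis. Distance from the anchor is measured by
\[
D(\pi)=\frac\eta\Lambda K(\pi\|q)+P(\pi)+P(q).
\]

\begin{lemma}\label{lem:transport}
Let $\mathcal S$ be the set of pairs $(x,a)$ where $v>0$ and the first entry attains the minimum in \eqref{eq:penalty}. Let $\mu_q$ be the distribution on $\mathcal S$ proportional to $d_0(x)q(a\mid x)v(x,a)$. Suppose $Z:\mathcal X\times\mathcal A\to\mathbb R$ satisfies $|Z|\le8\sqrt{d+L}$ and, if $\mathcal S\neq\emptyset$, $\E_{\mu_q}e^{Z^2/(2L)}\le8$. Then, for all $\pi\in\Pi$,
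\[
\E_x\sum_a|\pi(a\mid x)-q(a\mid x)|\sqrt{v(x,a)}\,|Z(x,a)|\le\omega D(\pi).
\]
\end{lemma}

For the algorithm, let $\widehat p$ be $p$ computed with every $H_k$ replaced by $\widehat H_k$, including inside $\chi$. Set
\[
\widehat z=(1+3\epsilon)\sqrt{2L},\qquad
\widehat n_k(\pi)=\widehat z\,\|\psi(\pi)\|_{\widehat H_k^{-1}},\qquad
\widetilde p=\tfrac32(\xi+\widehat p),\qquad \widehat P(\pi)=\E_\pi\widetilde p .
\]

\begin{lemma}\label{lem:event}
Under Assumptions~\ref{as:support}--\ref{as:lev}, with probability at least $1-\delta$, all estimators exist and, for all $0\le k\le m$ and $\pi\in\Pi$,
\begin{gather}
|\E_qe_k|\le(1+\epsilon)n_k(q),\label{eq:G1}\\
|\E_\pi e_k-\E_qe_k|\le\omega D(\pi),\qquad |n_k(\pi)-n_k(q)|\le\omega D(\pi),\label{eq:G2}\\
(1+2\epsilon)n_k(\pi)\le\widehat n_k(\pi)\le(1+4\epsilon)n_k(\pi),\qquad P(\pi)\le\widehat P(\pi)\le2P(\pi).\label{eq:G3}
\end{gather}
\end{lemma}

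\section{Algorithm}
Let $\widehat J$ and $\widehat w_k$ be $J$ and $w_k$ with estimated rewards, and define
\[
\widehat g_k=\widehat w_k-\widehat n_k-\widehat P,\qquad
\widehat u=\max_{k\in[m]}[-\widehat g_k]_+,\qquad
\widehat F=\widehat J-\Lambda\widehat P-\Lambda\widehat u .
\]
We maximize the concave function $\widehat F$ through its dual. Let
\begin{align*}
Y&=\Big\{y=(\lambda_k,\zeta_k)_{k\in[m]}\in\mathbb R^{m(d+1)}:\ \|\zeta_k\|\le\lambda_k,\ \textstyle\sum_k\lambda_k\le\Lambda\Big\},\\
r_y&=\widehat r_0-\Lambda\widetilde p+\sum_{k=1}^m\Big(\lambda_k(\widehat r_k-b_k-\widetilde p)+\widehat z\,\ip{\zeta_k}{\widehat H_k^{-1/2}\phi}\Big).
\end{align*}
Then $\widehat F(\pi)=\min_{y\in Y}\E_\pi r_y-\eta K(\pi\|\pi_0)$. For fixed $y$, the best policy is the Gibbs policy $\pi_y\propto\pi_0e^{r_y/\eta}$. Its value is the convex dual function
\[
\widehat G(y)=\eta\,\E_x\log\sum_a\pi_0(a\mid x)e^{r_y(x,a)/\eta}.
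\]

\begin{algorithm}[t]
\caption{Dual optimization with standard-error margins}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Labeled comparisons; thresholds $b_k$; parameters $\delta,\epsilon,\Lambda,\xi$
\STATE Compute $\widehat\theta_k$ and $\widehat H_k$ for all $k$; abstain if an estimator does not exist
\STATE Minimize $\widehat G$ over $Y$ by the ellipsoid method until $\widehat G(y)-\widehat F(\pi_y)\le\Lambda\xi/4$
\STATE $\hpi\gets\pi_y$
\STATE \textbf{Return} $\hpi$ if $\widehat u(\hpi)\le\xi/2$; otherwise abstain
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:opt}
Let $M=1+\max_{y,y'\in Y}\|r_y-r_{y'}\|_\infty$. Line~2 of Algorithm~\ref{alg:main} stops after $O\big(m^2d^2\log(2m+M/\xi+M/\eta)\big)$ Gibbs-policy evaluations, and
\begin{equation}\label{eq:approx}
\widehat F(\hpi)\ge\max_\pi\widehat F(\pi)-\Lambda\xi/4 .
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:main}
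Under Assumptions~\ref{as:support}--\ref{as:lev}, with probability at least $1-\delta$, every policy $\hpi$ satisfying \eqref{eq:approx} has the following properties.
\begin{enumerate}
\item[(a)] \emph{Safety.} If $\widehat u(\hpi)\le\xi/2$, then $\hpi$ is feasible.
\item[(b)] \emph{Oracle inequality.} For every policy $\pi$ such that
\[
w_k(\pi)\ge(1+3\epsilon)\sqrt{8L}\,s_k(\pi)+2P(\pi)\quad\text{for all }k\in[m],
\]
we have $J(\hpi)\ge J(\pi)-5\Lambda P(\pi)$.
\item[(c)] \emph{Acceptance.} Suppose some policy $\tpi$ has $\min_{k\in[m]}w_k(\tpi)\ge\rho>0$, and put $R=(J^*-J(\tpi))/\rho$. If
\begin{equation}\label{eq:slater}
\Lambda\ge16R\qquad\text{and}\qquad\rho\ge16\max\Big\{\max_{k\in[m]}n_k(\tpi),\,P(\tpi)\Big\},
\end{equation}
then $\widehat u(\hpi)\le\xi/2$, so the algorithm returns $\hpi$.
\end{enumerate}
\end{theorem}

Safety holds for every $\Lambda$ and needs no Slater condition. The algorithm does not need to know $\tpi$, $\rho$, or a bound on $\|\theta_k^*\|$.

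\begin{corollary}\label{cor:gap}
Under Assumptions~\ref{as:support}--\ref{as:lev}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] \emph{Exact feasibility.} Under the hypothesis of Theorem~\ref{thm:main}(c), the algorithm returns a feasible policy with
\[
J^*-J(\hpi)\le10R\sqrt L\max_{k\in[m]}s_k(\pi^*)+6\Lambda\max\{P(\pi^*),P(\tpi)\}.
\]
\item[(ii)] \emph{Relaxed feasibility.} Let $\lambda^*$ be an optimal Lagrange multiplier of the true problem, and let $\Lambda\ge16\|\lambda^*\|_1$. Lower every threshold by a fixed $\tau\ge16\max\{\max_{k\in[m]}n_k(\pi^*),P(\pi^*)\}$. The algorithm then returns a policy that violates each original constraint by at most $\tau$ and has $J^*-J(\hpi)\le5\Lambda P(\pi^*)$.
\end{enumerate}
\end{corollary}

To compare with \cite{LM}, take the reference setting with $m=1$, $\epsilon=1/4$ and $\Lambda=\max\{1,16R\}$. We neglect $\xi$, which enters the running time only logarithmically. By \eqref{eq:ref}, part (i) gives, up to a universal constant,
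\begin{equation}\label{eq:rate}
J^*-J(\hpi)\lesssim R\sqrt{L\bar v}+\min\Big\{\frac{(1+R)^2L\bar v}{\eta},\ (1+R)\sqrt{(d+L)\bar v}\Big\}.
\end{equation}
The leading term is smaller than $R\eLM$ by a factor of order $\sqrt{(d+L)/(\gamma_BL)}$. (An appendix of \cite{LM} improves their dependence on $\gamma_B$ for large $N$, but keeps the factor $\sqrt d$.) Our $R$ is at most the population version of their radius, which has the unconstrained optimum in place of $J^*$.

The whole of \eqref{eq:rate} is always $O(\min\{\eLM,\eLM^2/\eta\}+R\eLM)$. Indeed, its second term is $O(\min\{\eLM,\eLM^2/\eta\})$ if $R\le1$, and $O(R\eLM)$ if $R\ge1$. Part (ii) likewise reduces the violation in \cite[Theorem~2]{LM} from $\eLM$ to $O(\sqrt{L\bar v})$ plus a term of order $1/N$, and it leaves no $N^{-1/2}$ term in the objective gap.

\section{Lower Bounds}
In this section the labels of different oracles are independent. A \emph{learner} is a possibly randomized map from datasets to $\Pi\cup\{\bot\}$, where $\bot$ denotes abstention and $J(\bot)=-\infty$. It is \emph{$\delta$-safe} at a parameter if, under that parameter, it returns an infeasible policy with probability at most $\delta$. Define
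\[
V(z)=\sup\{J(\pi):\ w_k(\pi)\ge z\,s_k(\pi)\text{ for all }k\in[m]\},\qquad\sup\emptyset=-\infty .
\]
Up to the terms in $P$, Theorem~\ref{thm:main}(b) says that $J(\hpi)\ge V((1+3\epsilon)\sqrt{8L})$. The next theorem is a converse for every instance.

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{as:support}--\ref{as:lev} hold at $\theta^*$, and let $z>0$. Suppose a learner is $\delta$-safe at every $\theta$ with $\theta_0=\theta_0^*$ and $\|\theta_k-\theta_k^*\|_{H_k}\le z$ for all $k\in[m]$. Under $\theta^*$, its output $\hpi$ satisfies the following.
\begin{enumerate}
\item[(a)] If $m=1$ and $z\le(1-\epsilon)\big(\sqrt{8\log(1/\delta)}-4\big)$, then $\Prb\{J(\hpi)\le V(z)\}>\delta$.
\item[(b)] For any $m$, if $z^2\le(1-\epsilon)^2\log\frac1{4m^2\delta}$, then $\Prb\{J(\hpi)\le V(z)\}\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:asym}
Fix an instance with a strictly feasible policy $\tpi$ and a unique multiplier $\lambda^*$. Take a sequence of designs with $H_k/N\to I_k\succ0$ for all $k$, and put
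\[
\Gamma=\sum_{k=1}^m\lambda_k^*\|\psi(\pi^*)\|_{I_k^{-1}} .
\]
Then $J^*-V(z)=(z\Gamma+o(1))/\sqrt N$ for each $z>0$. With $\delta$, $\epsilon$ and $\Lambda\ge\max\{1,16R\}$ fixed and $\xi=1/N$, for large $N$ Algorithm~\ref{alg:main} returns, with probability at least $1-\delta$, a feasible policy with
\[
J^*-J(\hpi)\le\frac{(1+3\epsilon)\sqrt{8L}\,\Gamma+o(1)}{\sqrt N}.
\]
\end{corollary}

Assumption~\ref{as:lev} holds here for every $\epsilon$ once $N$ is large, throughout the neighborhood used in Theorem~\ref{thm:local}. So for $m=1$, the smallest gap that a $\delta$-safe learner can guarantee with probability $1-\delta$ lies, to first order, between
\[
\big(\sqrt{8\log(1/\delta)}-4\big)\frac{\Gamma}{\sqrt N}
\qquad\text{and}\qquad
\sqrt{8\log(30/\delta)}\,\frac{\Gamma}{\sqrt N}.
\]
The ratio of the two constants tends to one as $\delta\to0$. For general $m$ and $\delta\le(2m)^{-4}$, Theorem~\ref{thm:local}(b) matches the upper bound within a universal factor. In particular, at these confidence levels the $1/N$ rate of unconstrained RLHF is unattainable whenever $\Gamma>0$.

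The second term of \eqref{eq:rate} is also necessary.

\begin{theorem}\label{thm:cube}
Let $n\ge1$, $N\ge n^2$, $\eta>0$ and $\lambda\ge0$. There is a family of instances in the reference setting with $m=1$, $d=n+1$, $B=2$, $s=1/n$ and $\lambda^*=\lambda$, differing only in $\theta^*$, with the following property. For every learner there is an instance on which, with probability at least $1/7$, the learner abstains, returns an infeasible policy, or has
\[
J^*-J(\hpi)\ge\frac1{160}\min\Big\{\frac{(1+\lambda)^2n}{\eta N},\ \frac{(1+\lambda)n}{\sqrt N}\Big\}.
\]
If $\eta\le1$, each instance has a policy with slack $\rho=1/(1+\lambda)$ and $R\le2(1+\lambda)$.
\end{theorem}

In this family $\bar v\asymp n/N$. For constant $\delta$ and $\eta\le1$, the bound therefore matches both branches of the minimum in \eqref{eq:rate}.

\section{Extensions}
\subsection{Unknown Multiplier Budget}
Run Algorithm~\ref{alg:main} with $\Lambda_j=2^{j-1}$ and $\delta_j=\delta/(j(j+1))$ for $j=1,\dots,j_{\max}$, and keep the first policy returned. Suppose Assumption~\ref{as:lev} holds for $\delta_{j_{\max}}$. By a union bound, Theorem~\ref{thm:main} holds for all runs with probability at least $1-\delta$.

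If \eqref{eq:slater} holds at an index $j\le j_{\max}$, the search stops by that index. Since $L$, $\Lambda$ and $P$ are nondecreasing in the index, the output satisfies Theorem~\ref{thm:main}(b), and hence Corollary~\ref{cor:gap}(i), with the parameters of run $j$. The first index with $\Lambda_j\ge16R$ has $\Lambda_j\le\max\{1,32R\}$ and adds $O(\log\log(3+R))$ to $L$.

\subsection{Designs with Large Leverage}\label{sec:small}
Suppose that some estimators satisfy $\|\widehat\theta_k-\theta_k^*\|_{V_N}\le\beta_N$ for all $k$ with probability $1-\delta$, where $V_N\succ0$ and $\beta_N$ are known and label-independent. This is the confidence event used in \cite{zhu,LM}. Redefine $H_k=\widehat H_k=2L\beta_N^{-2}V_N$, and replace $d+L$ by $L$ in \eqref{eq:penalty} and in Lemmas~\ref{lem:mle} and~\ref{lem:transport}.

Then $\|W_k\|\le\sqrt{2L}$, which implies all three conclusions of Lemma~\ref{lem:mle}. The proof of Theorem~\ref{thm:main} uses Assumption~\ref{as:lev} only through that lemma. So the theorem and Corollary~\ref{cor:gap} hold for this variant at every sample size, with $\chi=1$. The factor $\sqrt d$ returns through $\beta_N$, but the policy-specific margins and the guarantee for $m$ constraints remain.

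\subsection{General Divergence}
\begin{proposition}\label{prop:f}
Replace $K(\pi\|\pi_0)$ in $J$ and $\widehat J$ by $\E_{\pi_0}f(\pi/\pi_0)$, where $f$ is continuous and $\kappa$-strongly convex on $[0,\max1/\pi_0]$. Then Theorem~\ref{thm:main} holds with $p$ replaced by the constant $3\Lambda L\,\E_{\pi_0}v/(\omega^2\eta\kappa)$, and $\widehat p$ by its plug-in version.
\end{proposition}

This covers Pearson's divergence. The second-order term now depends only on coverage of $\pi_0$, as Zhao et al.\ \cite{zhao26} found without constraints.

\section{Conclusion and Future Work}
To first order, exact feasibility costs a multiplier-weighted standard error at the optimal policy. Selecting the policy with the same data adds a second-order term. One convex program attains both terms, and neither can be removed.

The constants in the penalty and in the leverage condition are large, and we have not tested the method empirically. Three questions remain open: the exact leading constant for $m>1$, whether the factor $\chi$ is needed, and the optimal rate when Assumption~\ref{as:lev} fails.

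\begin{thebibliography}{99}\small
\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.
\bibitem{bubeck} S.~Bubeck. Convex optimization: algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8, 2015.
\bibitem{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.
\bibitem{chittepu} Y.~Chittepu et al. Reinforcement learning from human feedback with high-confidence safety constraints. 2025.
\bibitem{christiano} P.~Christiano et al. Deep reinforcement learning from human preferences. \emph{NeurIPS}, 2017.
\bibitem{dai} J.~Dai et al. Safe RLHF: safe reinforcement learning from human feedback. \emph{ICLR}, 2024.
\bibitem{huang} X.~Huang et al. One-shot safety alignment for large language models via optimal dualization. \emph{NeurIPS}, 2024.
\bibitem{ji} K.~Ji, Q.~Di, H.~Zhao, Q.~Zhao, and Q.~Gu. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141, 2026.
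\bibitem{jun} K.-S.~Jun, L.~Jain, B.~Mason, and H.~Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. arXiv:2011.11222, 2020.
\bibitem{lam} H.~Lam and H.~Qian. Combating conservativeness in data-driven optimization under uncertainty: a solution path approach. arXiv:1909.06477, 2019.
\bibitem{LM} B.~Latham and M.~Moharrami. Offline constrained RLHF with multiple preference oracles. arXiv:2604.00200, 2026.
\bibitem{li} Y.~Li, P.~Ju, and N.~Shroff. Provable last-iterate convergence for multi-objective safe LLM alignment via optimistic primal-dual. arXiv:2602.22146, 2026.
\bibitem{liu} A.~Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.
\bibitem{lu} C.~Lu. A minimax theory for strictly feasible reinforcement learning in factored CMDPs. arXiv:2612.09261, 2026.
\bibitem{lulin} M.~Lu, M.~Q.~Lin, M.~Chen, and S.~Vaswani. Last-iterate convergence for constrained MDPs: from dual descent to primal-dual. arXiv:2610.39524, 2026.
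\bibitem{odonoghue} B.~O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. \emph{NeurIPS}, 2021.
\bibitem{ouyang} L.~Ouyang et al. Training language models to follow instructions with human feedback. \emph{NeurIPS}, 2022.
\bibitem{vanparys} B.~Van Parys, P.~Mohajerin Esfahani, and D.~Kuhn. From data to decisions: distributionally robust optimization is optimal. \emph{Management Science}, 67, 2021.
\bibitem{vaswani} S.~Vaswani, L.~F.~Yang, and C.~Szepesv\'ari. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270, 2022.
\bibitem{wachi} A.~Wachi et al. Stepwise alignment for constrained language model policy optimization. \emph{NeurIPS}, 2024.
\bibitem{xiong} W.~Xiong et al. Iterative preference learning from human feedback: bridging theory and practice for RLHF under KL-constraint. \emph{ICML}, 2024.
\bibitem{xue} S.~Xue, Y.~Sun, and M.~Yurochkin. Calibrated data-dependent constraints with exact satisfaction guarantees. arXiv:2301.06195, 2023.
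\bibitem{zhao25} H.~Zhao, C.~Ye, Q.~Gu, and T.~Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. \emph{NeurIPS}, 2025.
\bibitem{zhao26} Q.~Zhao, K.~Ji, H.~Zhao, T.~Zhang, and Q.~Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. \emph{ICLR}, 2026.
\bibitem{zhu} B.~Zhu, M.~I.~Jordan, and J.~Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. \emph{ICML}, 2023.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
We use two standard facts throughout. For any function $r$, with $\pi_r\propto\pi_0e^{r/\eta}$,
\begin{equation}\label{eq:gibbs}
\E_\pi r-\eta K(\pi\|\pi_0)=\E_{\pi_r}r-\eta K(\pi_r\|\pi_0)-\eta K(\pi\|\pi_r).
\end{equation}
Also $|\sigma''|\le\sigma'$, and hence
\begin{equation}\label{eq:sc}
e^{-|t|}\le\frac{\sigma'(z+t)}{\sigma'(z)}\le e^{|t|},\qquad
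|\sigma(z+t)-\sigma(z)-\sigma'(z)t|\le\tfrac12e^{|t|}\sigma'(z)t^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mle}}
\begin{proof}
Drop the index $k$. Put $X_i=H^{-1/2}\Delta_i$, $z_i=\ip{\theta^*}{\Delta_i}$, $c_i=\sigma'(z_i)$ and $U=\sum_i(y_i-\sigma(z_i))X_i$. Then $\|X_i\|\le h$ and $\sum_ic_iX_iX_i^\top=I$. Let $\beta=4\sqrt{d+L}$ and $\alpha=\epsilon/16$, so that $h\beta\le\alpha\le1/64$.

\emph{The score.} For a unit vector $f$ and $0\le t\le\beta$, Bernstein's inequality gives $\Prb\{\ip fU>t\}\le e^{-t^2/(2+\alpha)}$. Let $\mathcal E=\{\|U\|\le\beta\}$. A $1/2$-net of the sphere with at most $5^d$ points gives
\[
\Prb(\mathcal E^c)\le5^de^{-4(d+L)/(2+\alpha)}\le e^{-L}.
\]
Since $|\ip fU|\le\beta$ on $\mathcal E$, we have $\Prb(\mathcal E\cap\{|\ip fU|>t\})\le2e^{-t^2/(2+\alpha)}$ for every $t\ge0$. Integrating,
\[
\E\big[\mathbf 1_{\mathcal E}\,e^{\ip fU^2/3}\big]\le1+\frac{2/3}{(2+\alpha)^{-1}-1/3}\le6 .
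\]
Let $\mu'$ be the probability distribution that puts mass $c_i\|X_i\|^2/d$ on $X_i/\|X_i\|$ for each nonzero $X_i$. By Markov's inequality and the tail bound, outside an event of probability $(1+6+6+2)e^{-L}$,
\begin{equation}\label{eq:score}
\|U\|\le\beta,\quad \E_\mu e^{\ip fU^2/3}\le e^L,\quad \E_{\mu'}e^{\ip fU^2/3}\le e^L,\quad |\ip{f_0}U|\le\sqrt{(2+\alpha)L}.
\end{equation}
Assume \eqref{eq:score} from now on.

\emph{The remainder.} For all real $t$ we have $t^4\le20e^{t^2/6}$. Splitting at $t^2=6L$ gives $t^4\le6Lt^2+20e^{t^2/3-L}$. Since $\E_{\mu'}\ip fU^2=\|U\|^2/d$,
\[
\sum_ic_i\ip{X_i}U^4\le h^2d\,\E_{\mu'}\ip fU^4\le h^2(6L\beta^2+20d)\le7L\alpha^2 .
\]
Let $Q(w)$ be the negative log-likelihood at $\theta^*+H^{-1/2}w$. Then
\[
\nabla Q(U)=\sum_i\big(\sigma(z_i+\ip{X_i}U)-\sigma(z_i)-c_i\ip{X_i}U\big)X_i .
\]
Pair this with a unit vector $f$, and use \eqref{eq:sc}, Cauchy--Schwarz and $\sum_ic_i\ip f{X_i}^2=1$. This gives $\|\nabla Q(U)\|\le\frac12e^\alpha\alpha\sqrt{7L}$.

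On the ball $\|w\|\le2\beta$, \eqref{eq:sc} gives $e^{-2\alpha}I\preceq\nabla^2Q(w)\preceq e^{2\alpha}I$. Let $r=\alpha\sqrt{2L}\le\beta$. If $\|w-U\|=r$, then
\[
\ip{\nabla Q(w)}{w-U}\ge e^{-2\alpha}r^2-r\|\nabla Q(U)\|>0,
\]
because $e^{3\alpha}\sqrt7/2<\sqrt2$. So the minimum of $Q$ over $\{\|w-U\|\le r\}$ is attained in the interior. By strict convexity, that point is the unique global minimizer $W$. Thus $\|W-U\|\le\alpha\sqrt{2L}$.

Now $\|W\|\le2\beta$, and the Hessian bounds at $W$ give (i). Part (ii) follows from $|\ip{f_0}W|\le(1+2\alpha)\sqrt{2L}$. For (iii), note that $\ip fW^2/4\le\ip fU^2/3+2\alpha^2L$. Jensen's inequality with exponent $2/L\le1$ then gives
\[
\E_\mu e^{\ip fW^2/(2L)}\le\big(\E_\mu e^{\ip fW^2/4}\big)^{2/L}\le e^{2+4\alpha^2}\le8 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:anchor}}
\begin{proof}
For $y=(\lambda_k,\zeta_k)_k\in Y$, set
\[
\mathcal L(\pi,y)=J(\pi)-4\Lambda P(\pi)+\sum_k\Big(\lambda_k\big(w_k(\pi)-2P(\pi)\big)+(2+5\epsilon)\sqrt{2L}\,\ip{\zeta_k}{H_k^{-1/2}\psi(\pi)}\Big).
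\]
Then $F(\pi)=\min_{y\in Y}\mathcal L(\pi,y)$, and $\mathcal L(\pi,y)\ge J(\pi)-4\Lambda P(\pi)+\sum_k\lambda_kg_k(\pi)$. The function $\mathcal L$ is continuous, concave in $\pi$ and affine in $y$, on compact convex sets. So it has a saddle point $(q,y)$, which depends only on the instance and the design. Since $\mathcal L(\cdot,y)$ has the form of the left side of \eqref{eq:gibbs}, its maximizer $q$ is a Gibbs policy, and $F(q)=\mathcal L(q,y)=\mathcal L(\pi,y)+\eta K(\pi\|q)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transport}}
\begin{proof}
Fix $(x,a)$ and suppress it from the notation. Outside $\mathcal S$ we have $\sqrt v|Z|\le\omega p$, so the summand is at most $\omega(\pi+q)p$.

On $\mathcal S$, put $c=\omega\eta/\Lambda$ and $t=Lv/c=\omega p/8$. Let $E=\pm\sqrt v|Z|$, with the sign of $\pi-q$, and let $y=(E-t)/c$. Completing the square gives
\[
y\le|Z|\frac{\sqrt v}c-L\frac v{c^2}\le\frac{Z^2}{4L}.
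\]
Let $\varphi(y)=e^y-1-y$. If $y\ge0$, then $y\le E/c$ and $\varphi(y)\le y^2e^y/2$. On the negative axis, $\varphi$ is decreasing, $1$-Lipschitz and at most $y^2/2$. So if $y<0$, then $\varphi(y)\le t/c+E^2/(2c^2)$. Since $E^2/(2c)=tZ^2/(2L)$, in both cases
\[
c\,\varphi(y)\le t+t\,\frac{Z^2}{2L}e^{Z^2/(4L)}\le t+t\,e^{Z^2/(2L)},
\]
where the last step uses $2u\le e^u$.

Write $\mathrm{kl}=\pi\log(\pi/q)-\pi+q\ge0$. The Fenchel--Young inequality gives $(\pi-q)y\le\mathrm{kl}+q\varphi(y)$. Therefore
\[
|\pi-q|\sqrt v|Z|=c(\pi-q)y+(\pi-q)t\le c\,\mathrm{kl}+\pi t+qt\,e^{Z^2/(2L)}.
\]
Sum over $\mathcal S$ with weights $d_0(x)$. The $\mathrm{kl}$ terms contribute at most $cK(\pi\|q)$. Because $t$ is proportional to $v$, the hypothesis bounds the sum of the last terms by $8\E_q[t\mathbf 1_{\mathcal S}]=\omega\E_q[p\mathbf 1_{\mathcal S}]$. Adding the pairs outside $\mathcal S$, the total is at most $cK(\pi\|q)+\omega\E_\pi p+\omega\E_qp\le\omega D(\pi)$.
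\end{proof}

\subsection{Proof of Lemma~\ref{lem:event}}
\begin{proof}
For each $k$, let $f_k(x,a)$ be the unit vector along $H_k^{-1/2}(\phi(x,a)-\bar\phi(x))$. Apply Lemma~\ref{lem:mle} with the fixed direction along $H_k^{-1/2}\psi(q)$, and with $\mu$ the image of $\mu_q$ under $f_k$. If a vector vanishes or $\mathcal S$ is empty, make an arbitrary choice. None of these choices depends on the labels. The total failure probability is at most $15(m+1)e^{-L}=\delta$.

Part (ii) gives \eqref{eq:G1}. Next,
\[
\psi(\pi)-\psi(q)=\E_x\sum_a\big(\pi(a\mid x)-q(a\mid x)\big)\big(\phi(x,a)-\bar\phi(x)\big).
\]
So the first bound in \eqref{eq:G2} follows from Lemma~\ref{lem:transport} with $Z(x,a)=\ip{f_k(x,a)}{W_k}$, whose hypotheses are parts (i) and (iii). The second follows from the triangle inequality and the same lemma with $Z\equiv\sqrt{2L}$.

By part (i), replacing $H_k$ by $\widehat H_k$ changes each norm by a factor within $e^{\pm\epsilon/16}$. It therefore changes $v$ and $\chi$ by factors within $e^{\pm\epsilon/8}$, and $p$ by a factor within $e^{\pm3\epsilon/8}$. For $\epsilon\le1/4$ this gives \eqref{eq:G3}.
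\end{proof}

\subsection{Proof of Proposition~\ref{prop:opt}}
\begin{proof}
Weak duality gives $\max\widehat F\le\widehat G(y)$, so the stopping rule implies \eqref{eq:approx}. Let
\[
\gamma=\widehat G(y)-\widehat F(\pi_y)=\max_{y'\in Y}\E_{\pi_y}(r_y-r_{y'}),
\]
with the maximum attained at $y'$. For $t\in(0,1]$, Hoeffding's lemma gives
\[
\widehat G(y+t(y'-y))-\widehat G(y)=\eta\,\E_x\log\E_{\pi_y(\cdot\mid x)}e^{t(r_{y'}-r_y)/\eta}\le-t\gamma+\frac{t^2M^2}{2\eta}.
\]
Take $t=\min\{1,\eta\xi/(4M^2)\}$ and $\iota=t\xi/8$. Then every $\iota$-minimizer of $\widehat G$ over $Y$ has $\gamma\le\xi/4\le\Lambda\xi/4$.

Consider a convex function with oscillation at most $M$ on a convex body in $\mathbb R^n$ that contains a ball of radius $r_1$ and lies in a ball of radius $r_2$. The ellipsoid method visits an $\iota$-minimizer within $O(n^2\log(2+Mr_2/(r_1\iota)))$ steps \cite[Theorem~2.4]{bubeck}. Here $n=m(d+1)$ and $r_2=2\Lambda$. We may take $r_1=\Lambda/(4m)$, with center $\lambda_k=\Lambda/(2m)$, $\zeta_k=0$. Separation over $Y$ is explicit, and $\nabla\widehat G(y)$ is an expectation under $\pi_y$.
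\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Work on the event of Lemma~\ref{lem:event}. The rest of the argument is deterministic. With $(q,\lambda)$ from Lemma~\ref{lem:anchor}, put $\bar e=\E_qe_0$ and $A=\Lambda^{-1}\sum_k\lambda_kn_k(q)$. By the definition of $\chi$, $A\le\chi n_k(q)$ for every $k\in[m]$.

\emph{Step 1: $\hpi$ is close to the anchor.} We have
\[
\widehat g_k(\pi)-g_k(\pi)=\E_\pi e_k+(2+5\epsilon)n_k(\pi)-\widehat n_k(\pi)+2P(\pi)-\widehat P(\pi).
\]
At $\pi=q$ this is nonnegative, by \eqref{eq:G1} and \eqref{eq:G3}. Hence $\widehat F(q)\ge F(q)+\bar e+2\Lambda P(q)$. Since $\xi\le P(q)$, \eqref{eq:approx} gives
\begin{equation}\label{eq:lowF}
\widehat F(\hpi)\ge F(q)+\bar e+\Lambda P(q).
\end{equation}
For general $\pi$, \eqref{eq:G1}--\eqref{eq:G3} and $\epsilon\le1/4$ give
\[
\widehat g_k(\pi)-g_k(\pi)\le\E_\pi e_k+(1+3\epsilon)n_k(\pi)+P(\pi)\le3n_k(q)+3\omega D(\pi)+P(\pi).
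\]
Also $-\Lambda\widehat u\le\sum_k\lambda_k\widehat g_k$. Using these two facts, and then \eqref{eq:saddle} and $\Lambda\ge1$,
\begin{align*}
\widehat F(\pi)&\le J(\pi)+\bar e+\omega D(\pi)+\sum_k\lambda_kg_k(\pi)+3\Lambda A+3\Lambda\omega D(\pi)\\
&\le F(q)+\bar e-\eta K(\pi\|q)+\Lambda\big(4P(\pi)+3A+4\omega D(\pi)\big).
\end{align*}
Take $\pi=\hpi$ and compare with \eqref{eq:lowF}. This gives $D(\hpi)\le5P(\hpi)+3A+4\omega D(\hpi)$. Since $\omega\le1/48$, we get $D(\hpi)\le6P(\hpi)+4A$, and so
\begin{equation}\label{eq:local}
\omega D(\hpi)\le\tfrac18P(\hpi)+4\omega A .
\end{equation}

\emph{Step 2: safety.} By \eqref{eq:G1}--\eqref{eq:G3} and \eqref{eq:local}, for $k\in[m]$,
\begin{align*}
\E_{\hpi}e_k-\widehat n_k(\hpi)&\le(1+\epsilon)n_k(q)+\omega D(\hpi)-(1+2\epsilon)\big(n_k(q)-\omega D(\hpi)\big)\\
&\le-\epsilon n_k(q)+\tfrac38P(\hpi)+12\omega A\ \le\ \tfrac38P(\hpi),
\end{align*}
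because $12\omega\chi=\epsilon$. Therefore
\begin{equation}\label{eq:safe}
w_k(\hpi)=\widehat g_k(\hpi)+\widehat P(\hpi)+\widehat n_k(\hpi)-\E_{\hpi}e_k\ge-\widehat u(\hpi)+\xi/2 ,
\end{equation}
which proves (a).

\emph{Step 3: the oracle inequality.} By \eqref{eq:G2} and \eqref{eq:local},
\begin{equation}\label{eq:obj}
J(\hpi)-\Lambda\widehat u(\hpi)=\widehat F(\hpi)+\Lambda\widehat P(\hpi)-\E_{\hpi}e_0\ge\widehat F(\hpi)-\bar e-4\omega A .
\end{equation}
With \eqref{eq:lowF}, this gives $J(\hpi)\ge F(q)+\Lambda P(q)-4\omega A$. A policy $\pi$ as in (b) has $g_k(\pi)\ge\epsilon n_k(\pi)\ge\epsilon n_k(q)-\epsilon\omega D(\pi)$. So \eqref{eq:saddle} gives
\begin{align*}
F(q)&\ge J(\pi)-4\Lambda P(\pi)+\epsilon\Lambda A-\Lambda D(\pi)+\eta K(\pi\|q)\\
&=J(\pi)-5\Lambda P(\pi)-\Lambda P(q)+\epsilon\Lambda A .
\end{align*}
Since $4\omega\le\epsilon\Lambda$, part (b) follows.

\emph{Step 4: acceptance.} Put $\varsigma=\rho/16$. By \eqref{eq:slater}, each of $n_k(\tpi)$, $P(\tpi)$, $\xi$ and $(J^*-J(\tpi))/\Lambda$ is at most $\varsigma$. If a policy $\pi$ has $\min_kw_k(\pi)\ge-u$ with $u\ge0$, then $(\rho\pi+u\tpi)/(\rho+u)$ is feasible. Concavity of $J$ then gives
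\begin{equation}\label{eq:exact}
J(\pi)\le J^*+Ru\le J^*+\Lambda u .
\end{equation}
Since $w_k\ge g_k$, \eqref{eq:exact} at $q$ gives $F(q)\le J^*-4\Lambda P(q)$. Also $g_k(\tpi)\ge0$, so \eqref{eq:saddle} yields
\[
\eta K(\tpi\|q)+4\Lambda P(q)\le J^*-J(\tpi)+4\Lambda P(\tpi)\le5\Lambda\varsigma .
\]
Thus $D(\tpi)\le6\varsigma$ and $\omega D(\tpi)\le\varsigma/8$. By \eqref{eq:G1} and \eqref{eq:G2}, for $k\in[m]$ we have $n_k(q)\le9\varsigma/8$ and $|\E_{\tpi}e_k|\le2\varsigma$. In particular $A\le9\varsigma/8$. With \eqref{eq:G3}, it follows that
\[
\widehat g_k(\tpi)\ge10\varsigma,\qquad \widehat F(\tpi)\ge J^*+\bar e-3\Lambda\varsigma-\varsigma/8 .
\]
Let $u=\widehat u(\hpi)$. By \eqref{eq:safe}, inequality \eqref{eq:exact} applies to $\hpi$ with this $u$. Then \eqref{eq:obj} gives $\widehat F(\hpi)\le J^*+\bar e+\varsigma/8$. Hence $\widehat F(\hpi)-\widehat F(\tpi)\le4\Lambda\varsigma$.

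Finally, let $t=u/(u+10\varsigma)$ and $\pi'=(1-t)\hpi+t\tpi$. Each $\widehat g_k$ is concave, so $\widehat u(\pi')=0$. Concavity of $\widehat J-\Lambda\widehat P$ gives
\[
\widehat F(\pi')\ge(1-t)\big(\widehat F(\hpi)+\Lambda u\big)+t\widehat F(\tpi)\ge\widehat F(\hpi)+\Lambda\frac{6\varsigma u}{u+10\varsigma}.
\]
By \eqref{eq:approx}, $24\varsigma u\le\xi(u+10\varsigma)\le\varsigma u+10\varsigma\xi$. So $u\le10\xi/23<\xi/2$, which proves (c).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gap}}
\begin{proof}
The margin in Theorem~\ref{thm:main}(b) is at most the convex function $M_k=\frac72n_k+2P$.

(i) By \eqref{eq:slater}, $M_k(\tpi)\le\rho/2$. Put $M^*=\max_{k\in[m]}M_k(\pi^*)$, $t=M^*/(M^*+\rho/2)$ and $\pi=(1-t)\pi^*+t\tpi$. Then $w_k(\pi)-M_k(\pi)\ge-(1-t)M^*+t\rho/2=0$, so (b) applies to $\pi$. By concavity, $J^*-J(\pi)\le t\rho R\le2RM^*$. Hence
\[
J^*-J(\hpi)\le7R\max_kn_k(\pi^*)+4RP(\pi^*)+5\Lambda P(\pi).
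\]
Now use $7\sqrt2<10$, $4R\le\Lambda$, and the fact that $P$ is affine. Parts (c) and (a) give acceptance and feasibility.

(ii) In the relaxed problem, $\pi^*$ has slack $\tau$, and weak duality bounds the optimal value by $J^*+\tau\|\lambda^*\|_1$. So \eqref{eq:slater} holds for that problem with $\tpi=\pi^*$ and $\rho=\tau$. Since $M_k(\pi^*)\le\tau$, part (b) applies to $\pi^*$. The three parts of the theorem give the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
\begin{proof}
Fix a real number $j>V(z)$. The function $\min\{J(\pi)-j,\ \min_k(w_k(\pi)-zs_k(\pi))\}$ is continuous and negative on the compact set $\Pi$. It equals the minimum of
\[
\mu_0\big(J(\pi)-j\big)+\sum_{k=1}^m\big(\mu_kw_k(\pi)+\ip{\zeta_k}{\psi(\pi)}\big)
\]
over probability vectors $\mu$ and vectors $\zeta_k$ with $\|\zeta_k\|_{H_k}\le z\mu_k$. By the minimax theorem, a single choice of $(\mu,\zeta)$ makes this expression negative for all $\pi$. Put $\theta_k'=\theta_k^*+\zeta_k/\mu_k$, or $\theta_k'=\theta_k^*$ if $\mu_k=0$. Then $\|\theta_k'-\theta_k^*\|_{H_k}\le z$, and every policy with $\ip{\theta_k'}{\psi(\pi)}\ge b_k$ for all $k$ has $J(\pi)<j$.

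Let $E_k$ be the event that the learner returns a policy with $\ip{\theta_k'}{\psi(\hpi)}<b_k$. Outside $\bigcup_kE_k$ we have $J(\hpi)<j$.

Fix $k$. Let $\Prb_t$ be the joint law of the labels and the learner's randomness when only $\theta_k^*$ is changed, to $\theta_k^t=\theta_k^*+t(\theta_k'-\theta_k^*)$. Safety gives $\Prb_1(E_k)\le\delta$. These laws form an exponential family in $t$, with log-partition function $\Phi(t)=\sum_i\log(1+e^{\ip{\theta_k^t}{\Delta_i}})$. In both parts $z\le\sqrt{8L}$, so $hz\le\epsilon$. Put $y=z/(1-\epsilon)$. By \eqref{eq:sc}, $\Phi''(t)\le e^{hz}z^2\le y^2$ for $|t|\le1$.

(a) For $l\in\{0,1\}$, the variable $\log(d\Prb_{1/2}/d\Prb_l)$ has mean at most $y^2/8$ and variance at most $y^2/4$ under $\Prb_{1/2}$. By Chebyshev's inequality, it exceeds $y^2/8+y$ with probability at most $1/4$. So any event $E$ with $\Prb_{1/2}(E)\ge1/2$ satisfies
\[
\Prb_l(E)\ge\tfrac14e^{-y^2/8-y}=\tfrac{e^2}4e^{-(y+4)^2/8}\ge1.8\,\delta\qquad\text{for }l=0,1 .
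\]
The event $E_1$ fails this for $l=1$. Hence $\Prb_{1/2}(E_1^c)\ge1/2$, and $\Prb_0\{J(\hpi)<j\}\ge1.8\,\delta$.

(b) We have $\E_{\Prb_1}(d\Prb_0/d\Prb_1)^2=e^{\Phi(-1)-2\Phi(0)+\Phi(1)}\le e^{y^2}$. By Cauchy--Schwarz, $\Prb_0(E_k)\le(\delta e^{y^2})^{1/2}\le1/(2m)$. A union bound gives $\Prb_0\{J(\hpi)<j\}\ge1/2$.

In both cases the bound is uniform in $j$, so we may let $j\downarrow V(z)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:asym}}
\begin{proof}
Put $\sigma_k=\|\psi(\pi^*)\|_{I_k^{-1}}$. Uniformly in $\pi$, we have $\sqrt Ns_k(\pi)\to\|\psi(\pi)\|_{I_k^{-1}}$ and $P(\pi)=O(1/N)$. Also $h\to0$. So Assumption~\ref{as:lev} and \eqref{eq:slater} hold for large $N$.

For small $\tau\in\mathbb R_+^m$, let $\pi_\tau$ and $\lambda_\tau$ be the optimizer and a multiplier under the constraints $w_k\ge\tau_k$. As $\tau\to0$, strict feasibility keeps $\lambda_\tau$ bounded, and every limit point minimizes the original dual. Hence $\lambda_\tau\to\lambda^*$, and the Gibbs form gives $\pi_\tau\to\pi^*$. By duality, $J^*-J(\pi_\tau)\le\ip{\lambda_\tau}\tau$.

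Fix $\iota>0$ and take $\tau_k=(z\sigma_k+\iota)/\sqrt N$. For large $N$,
\[
w_k(\pi_\tau)\ge zs_k(\pi_\tau)+2P(\pi_\tau),\qquad
\sqrt N\big(J^*-J(\pi_\tau)\big)\le z\Gamma+\iota\|\lambda^*\|_1+o(1).
\]
Since $\iota$ is arbitrary, this bounds $J^*-V(z)$ from above. With $z=(1+3\epsilon)\sqrt{8L}$, it also gives the claim about the algorithm, by Theorem~\ref{thm:main}.

Conversely, let $\pi_N$ attain $V(z)$. By \eqref{eq:gibbs} and complementary slackness,
\[
J^*-V(z)=\eta K(\pi_N\|\pi^*)+\sum_k\lambda_k^*w_k(\pi_N)\ge\eta K(\pi_N\|\pi^*)+z\sum_k\lambda_k^*s_k(\pi_N).
\]
The left side tends to zero, so $\pi_N\to\pi^*$. Therefore $\liminf\sqrt N(J^*-V(z))\ge z\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}
\begin{proof}
We use Assouad's method. Take one prompt, responses $a=(a_0,\dots,a_n)\in\{\pm1\}^{n+1}$, uniform $\pi_0$, and $\phi(a)=2^{-1/2}(a_0,a_1/\sqrt n,\dots,a_n/\sqrt n)$. Then $\|\phi\|=1$ and $s=1/n$. Put $\tau=(8N)^{-1/2}$ and $y=(1+\lambda)\tau/\eta$. For $u\in\{\pm1\}^n$, define
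\[
r_0^*(a)=-\frac{\lambda a_0}{1+\lambda}+\tau\sum_{j=1}^nu_ja_j,\qquad
r_1^*(a)=\frac{a_0}{1+\lambda}+\tau\sum_{j=1}^nu_ja_j,\qquad b_1=n\tau\tanh y .
\]
Both parameters have squared norm at most $2+2n^2\tau^2\le4$.

The Gibbs policy of $r_0^*+\lambda r_1^*=\eta y\sum_ju_ja_j$ is a product measure with $\E a_0=0$ and $\E a_j=u_j\tanh y$. It meets the constraint with equality, so it is $\pi^*$, with multiplier $\lambda$. Modifying it so that $a_0=1$ gives slack $1/(1+\lambda)$ and lowers $J$ by at most $1+\eta\log2$. This proves the last claim of the theorem.

For feasible $\pi$, \eqref{eq:gibbs} gives $J^*-J(\pi)=\eta K(\pi\|\pi^*)+\lambda w_1(\pi)\ge\eta K(\pi\|\pi^*)$. Since $\pi^*$ is a product measure, $K(\pi\|\pi^*)$ is at least the sum of the divergences between coordinate marginals. For $j\ge1$, the $j$th divergence is at least $\log\cosh y-yu_j\E_\pi a_j$. Call $j\in[n]$ \emph{wrong} if $u_j\E_{\hpi}a_j\le0$ or the learner abstains. A feasible output with $T$ wrong coordinates has gap at least
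\[
\eta T\log\cosh y\ge0.4\,\eta T\min\{y^2,y\}.
\]

Flipping $u_j$ changes each of the $2N$ logits by at most $4\tau$. The two data laws therefore have KL divergence at most $2N(4\tau)^2/8=1/2$, and total variation distance at most $1/2$. Every output is wrong at $j$ for at least one of the two signs. So the two probabilities of being wrong at $j$ sum to at least $1/2$. Averaging over $u$, some instance has $\E T\ge n/4$. Since $T\le n$, on that instance $\Prb\{T\ge n/8\}\ge1/7$. Substituting the values of $y$ and $\tau$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:f}}
\begin{proof}
Replace $K(\pi\|q)$ in \eqref{eq:saddle} and in $D$ by $\frac\kappa2\E_x\sum_a(\pi-q)^2/\pi_0$. The saddle point in the proof of Lemma~\ref{lem:anchor} still exists. Inequality \eqref{eq:saddle} now follows from strong concavity of $\mathcal L(\cdot,y)$ at its maximizer $q$, which need not have full support.

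In Lemma~\ref{lem:transport}, replace $\mu_q$ by the distribution $\mu$ proportional to $d_0\pi_0v$. By Jensen's inequality, the hypothesis gives $\E_\mu Z^2\le2L\log8\le6L$. With $c=\omega\eta/\Lambda$, we have pointwise
\[
|\pi-q|\sqrt v|Z|\le\frac{c\kappa}2\frac{(\pi-q)^2}{\pi_0}+\frac{\pi_0vZ^2}{2c\kappa}.
\]
The second terms sum, with weights $d_0$, to at most $3L\,\E_{\pi_0}v/(c\kappa)=\omega p$. So the conclusion of Lemma~\ref{lem:transport} holds. The proofs of Lemma~\ref{lem:event} and Theorem~\ref{thm:main} use the regularizer only through these two lemmas and its convexity, so they apply unchanged.
\end{proof}

\end{document}
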